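# The Permanent Maratos Effect and the Choice of Penalty Parameters in Sequential Quadratic Programming with an Interpolating Line Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study sequential quadratic programming near a regular solution when the $L_1$ penalty function is reduced by Powell's interpolating line search. We call the Maratos effect *permanent* if every unit step is rejected. With exact second derivatives and large penalty parameters, the effect is permanent on an open set of starting points for every problem with a single curved equality constraint, but only on a null set when there are two or more equality constraints. When each penalty parameter is $\theta>1$ times the modulus of its (non-zero) multiplier, we determine exactly the values of $\theta$ for which the set is always null, both for equality and for inequality constraints. Convexity is not needed, and $\theta=5/4$ is such a value. We also show that Powell's 1978 variable metric algorithm converges only linearly, from an open set of starting points, on a problem with a quadratic objective and a spherical constraint.

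**Key Words:** Maratos effect, sequential quadratic programming, $L_1$ exact penalty function, linear convergence.

## 1. Introduction

Consider the problem

$$\text{NLP:}\quad \text{minimize } f(x),\ x\in\mathbf R^n,\quad\text{subject to } c_i(x)=0\ (i\in\mathcal E),\quad c_i(x)\le 0\ (i\in\mathcal I).$$

At the point $x$, a sequential quadratic programming (SQP) method minimizes $d^T\nabla f+\frac12d^THd$ subject to the linearized constraints. This gives a direction $d$ and multipliers $\lambda$, and the next iterate is $x_+=x+\alpha d$. Following Han [8], the steplength is chosen to reduce

$$P(x,\mu)=f(x)+\sum\mu_i\,\nu_i(c_i(x)),$$

where $\nu_i(r)=|r|$ for $i\in\mathcal E$ and $\nu_i(r)=r^+=\max(r,0)$ for $i\in\mathcal I$.

We use the line search of Powell [14], which also underlies the SLSQP code [10]. A trial steplength $\gamma$, initially $1$, is accepted if

$$P(x+\gamma d,\mu)\le P(x,\mu)+\rho\gamma\Delta,\qquad \Delta=d^T\nabla f(x)-\sum\mu_i\,\nu_i(c_i(x)).\tag{1.1}$$

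Otherwise a quadratic is fitted to the two values of $P$ and the initial slope $\Delta$, and the next trial is the larger of its minimizer and $\beta\gamma$. Powell's constants are $\rho=\beta=1/10$. Unless we say otherwise we allow $0<\rho\le1/7$ and $0<\beta\le1/3$.

Maratos [11] found that the unit step can be rejected arbitrarily close to a solution. The known remedies change the method. They include the watchdog technique [5], second order corrections [7,12], nonmonotone or modified line searches [1,13] and modified penalty functions [2]. Coope [6] asked whether a good choice of $\mu$ would be enough. For convex programs he showed, under a definiteness condition, that $\lambda_i^*<\mu_i\le2\lambda_i^*$ makes the unit step a descent step near the solution. An example of Powell [15] rules out such a result for non-convex constraints.

These results concern a single iteration, whereas the rate of convergence depends on whether the rejections continue. Coope reported that in his experiments they always stopped. Yuan [16] has given an example of linear convergence for a trust region method, but we know of no earlier proof that line search SQP can reject every unit step from an open set of starting points near a regular solution of NLP.

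We call the effect *permanent* at a starting point if all the unit steps are rejected. Our results are local. For exact second derivatives and Powell's constants they are as follows.

i) If there is one active constraint, an equality that is curved in some tangent direction, then for all large $\mu$ the effect is permanent on an open set. In the limit this set includes at least 45% of the points at which the unit step is rejected (Theorem 3.2). With two or more equality constraints and large $\mu$, it is permanent only on a null set (Corollary 4.2).

ii) Let $\mu_i=\theta|\lambda_i|$ with $\theta>1$, the active multipliers being non-zero. Permanence is confined to a null set for all equality constrained problems if and only if $\frac{149}{131}\le\theta\le\frac72$. Theorem 5.1 also gives the ranges for inequality constraints and for convex programs. Thus, for the permanent effect, Coope's question has a positive answer without convexity.

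In addition, Theorem 3.4 shows that Powell's complete algorithm [14], with its own updates of $H$ and $\mu$, can converge linearly with ratio about $0.99$ from an open set.

## 2. The Limiting Line Search

The functions $f,c_i$ are infinitely differentiable. We place the solution at $x^*=0$, with multipliers $\lambda^*$, and write $L=f+\sum\lambda_i^*c_i$ and $W=\nabla^2L(0)$. The solution is assumed to be *regular*. This means that the active constraint normals are linearly independent, the active inequalities have positive multipliers, and $W$ is positive definite on the tangent space $T$ of the active constraints.

Inactive constraints have no local influence, so we delete them and let $m$ be the number that remain. We assume $1\le m<n$, since the Maratos effect does not arise otherwise. For $x$ near $0$ and $H$ near $W$, the local solution of the subproblem satisfies

$$Hd+\nabla f+\sum\lambda_i\nabla c_i=0,\qquad c_i+d^T\nabla c_i=0,\quad i=1,\dots,m.$$

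This system is nonsingular, and Taylor expansion gives

$$\|x+d\|+\|\lambda-\lambda^*\|=O\big((\|H-W\|+\|x\|)\,\|x\|\big).\tag{2.1}$$

The vector $\mu$ is held fixed during each line search and is close to some $\mu^*$ with $\mu_i^*\ge|\lambda_i^*|$. By the *Newton case* we mean that $H$ and $\mu$ are smooth functions of the current iterate, with $H(0)=W$ and $\mu_i(0)=\mu_i^*>|\lambda_i^*|$. This covers the Hessian of the Lagrangian with least squares multiplier estimates. It covers constant $\mu$, and also $\mu_i=\theta|\lambda_i|$ when $\theta>1$ and $\lambda_i^*\ne0$. In the Newton case $\mathcal R$ denotes the set of points in a small ball about $x^*$ at which the unit step is rejected, and $\mathcal M\subset\mathcal R$ the set at which the effect is permanent.

Define

$$q_i(v)=\tfrac12v^T\nabla^2c_i(0)v,\qquad h(v)=v^TWv,\qquad \phi(r)=\sum\phi_i(r_i),\qquad \phi_i(r_i)=\mu_i^*\nu_i(r_i)-\lambda_i^*r_i.$$

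Then $P(x,\mu^*)=L(x)+\phi(c(x))$, and $\phi$ is nonnegative and sublinear. If $u$ is the orthogonal projection of $x$ onto $T$, then $(u,c)$ is a smooth coordinate system near $0$. For $u\neq0$ put

$$\tau=\|u\|,\qquad v=u/\tau,\qquad r=c(x)/\tau^2,$$

$$D=-\Delta/\tau^2,\qquad E(\alpha)=\{P(x+\alpha d,\mu)-P(x,\mu)-\alpha\Delta\}/\tau^2 .$$

We usually omit the argument $v$ of $q$ and $h$. A trial $\gamma$ is rejected when $E(\gamma)>(1-\rho)\gamma D$, and the next trial is then

$$\max\{\beta\gamma,\ \gamma^2D/(2E(\gamma))\}.\tag{2.2}$$

If $D>0$ this is at most $7\gamma/12$. With a steplength $\alpha<1$ we associate the number $t=\alpha/(1-\alpha)$.

**Lemma 2.1**

Let $r$ lie in a bounded set and let $\epsilon=\tau+\|H-W\|+\|\mu-\mu^*\|$ be small. Then, for $0\le\alpha\le1$,

$$\begin{aligned}D&=h+\phi(r)+O(\epsilon),\\ E(\alpha)&=\tfrac12h\alpha^2+\phi\big((1-\alpha)r+\alpha^2q\big)-(1-\alpha)\phi(r)+O(\epsilon).\end{aligned}\tag{2.3}$$

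For $\alpha\le7/12$ the coordinates of $x+\alpha d$ are

$$\tau_+=\tau(1-\alpha+O(\epsilon)),\qquad v_+=v+O(\epsilon),\qquad r_+=(1+t)r+t^2q+O(\epsilon).\tag{2.4}$$

In the Newton case each $O(\epsilon)$ in (2.4) has the form $\tau F$, and

$$D=h+\phi(r)+\tau F,\qquad E(1)=\tfrac12h+\phi(q+\tau F)+\tau F,\tag{2.5}$$

where $F$ stands for various Lipschitz functions of $(\tau,v,r,\alpha)$.

**Proof**

We have $x=\tau v+O(\tau^2)$, and (2.1) gives $x+d=O(\epsilon\tau)$. Therefore

$$c(x+\alpha d)=(1-\alpha)c(x)+\alpha^2\tau^2q+O(\epsilon\tau^2),\qquad d^T\nabla L(x)=-\tau^2h+O(\epsilon\tau^2),$$

$$L(x+\alpha d)-L(x)-\alpha d^T\nabla L(x)=\tfrac12\alpha^2\tau^2h+O(\epsilon\tau^2),$$

and $u_+=(1-\alpha)u+O(\epsilon\tau)$. If $\mu=\mu^*$ then $\Delta=d^T\nabla L-\phi(c)$, and changing $\mu$ alters $\Delta$ and $P$ by $O(\epsilon\tau^2)$. This proves (2.3) and (2.4).

In the Newton case $x$, $d$ and $\mu$ are smooth functions of $(\tau,v,r)$, including at $\tau=0$. By Taylor's theorem, $\mu-\mu^*$ and each of the four remainders above is the indicated power of $\tau$ times a smooth function. Since the $\nu_i$ are Lipschitz, the last assertions follow. □

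When $q\ne0$ we write $r=-sq+y$, with $s$ real and $y$ orthogonal to $q$. If $q$ is bounded away from zero, (2.4) becomes

$$s_+=s+t(s-t)+O(\epsilon),\qquad y_+=(1+t)y+O(\epsilon).\tag{2.6}$$

In the Newton case these remainders are again of the form $\tau F$.

**Lemma 2.2**

In the Newton case the iterates do not leave a sufficiently small ball about $x^*$, and there is a constant $C$ such that, on $\mathcal R$,

$$\|r\|\le C,\qquad \|q\|\ge1/C,\qquad 1/C\le\alpha\le7/12,$$

$$(1-\rho)\phi(r)+(\tfrac12-\rho)h\le\phi(q)+O(\tau).\tag{2.7}$$

From a point of $\mathcal M$ the iterates converge linearly but not superlinearly, and the total change in $v$ is $O(\tau)$. Moreover $y=O(\tau)$ on $\mathcal M$.

**Proof**

The first assertion follows from (2.1). Because $\mu_i^*>|\lambda_i^*|$, there is $k>0$ such that

$$P(x+d,\mu)-P(x,\mu)-\rho\Delta\le-k\|c(x)\|+O(\|x\|^2).$$

Rejection therefore implies $c(x)=O(\|x\|^2)$, so $r$ is bounded. Now (2.3) gives (2.7), which bounds $q$ away from zero. Also $D$ is bounded away from zero, and Taylor's theorem gives $E(\alpha)\le O(\alpha^2)$. Hence all trials below a fixed size are accepted, and $\alpha$ is bounded below.

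On $\mathcal M$, (2.4) shows that $\tau$ decreases geometrically at a ratio bounded away from zero, and the increments of $v$ can be summed. Finally, if $\|y\|$ exceeded a sufficiently large multiple of $\tau$, then (2.6) would make it grow geometrically for ever, although $r$ is bounded. □

Dropping the remainders in (2.3) and setting $r=-sq$ defines the *limiting search*. It depends only on $s$ and on the ratios of

$$a=\phi(q),\qquad b=\phi(-q),\qquad h.$$

A *tie* is a trial with $E(\gamma)=(1-\rho)\gamma D$. Since $E(\alpha)\le(a+\frac12h)\alpha^2$, the number of trials is locally bounded wherever $D>0$. For $s>0$,

$$D=h+bs,\qquad E(\alpha)=(\tfrac12h-b)\alpha^2+(a+b)\big(\alpha^2-(1-\alpha)s\big)^+.\tag{2.8}$$

For $j\ge1$ define

$$\sigma_j=\frac{\beta^j}{1-\beta^j},\qquad B_j=b+2(a+b)\frac{1-\beta^{j-1}}{\beta^{2j-2}},\qquad p_j(s)=B_js^2-(2a-b)s+h .$$

In particular $B_1=b$. We also write $\kappa=1/(1-2\rho)$, so that $\kappa^2<2$.

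**Lemma 2.3**

Let $s>0$ and $D>0$. Suppose that the limiting search, with ties resolved in either way, rejects exactly $j\ge1$ trials. Then these trials are $1,\beta,\dots,\beta^{j-1}$, and each such trial $\gamma$ satisfies $(1-\gamma)s<\gamma^2$. Furthermore $2a-B_js>0$, and the accepted steplength has

$$t=\max\{\sigma_j,t_j(s)\},\qquad t_j(s)=\frac{h+bs}{2a-B_js}=s+\frac{p_j(s)}{2a-B_js}.\tag{2.9}$$

**Proof**

If $(1-\gamma)s\ge\gamma^2$ then $E(\gamma)\le\frac12\gamma D$, so $\gamma$ is accepted without a tie. Let $\gamma$ be rejected and put $\bar\alpha=\gamma^2D/(2E(\gamma))<\gamma$. By (2.8), $E(\alpha)/\alpha^2$ is nondecreasing on $(0,1]$, so $E(\bar\alpha)\le\frac12\bar\alpha D$. Thus $\bar\alpha$ is accepted whenever it is tried, and only powers of $\beta$ can be rejected. For $\gamma=\beta^{j-1}$, (2.8) gives $2E(\gamma)/\gamma^2-D=2a-B_js$. Hence $\bar\alpha/(1-\bar\alpha)=t_j(s)$. □

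## 3. A Permanent Maratos Effect

By (2.6), $s$ decreases by a fixed amount at every rejection once $s\le0$. Hence no point of $\mathcal M$ has $c(x)=0$, which agrees with Coope's observation for feasible starting points. Permanence requires $s$ to be held at positive values. A constant steplength cannot do this stably, because the fixed point $s=t$ is then repelling. Interpolation makes $t$ increase with $s$, and this can make the fixed point attracting.

In this section $m=1$, so $y=0$. Write $g(s)=s+t(s-t)$, with $t$ given by the limiting search. We call a compact interval $S\subset(0,\infty)$ a *trap* for $(a,b,h)$ if, for every $s\in S$, the limiting search has no ties, it rejects the unit step, and $g(s)$ lies in the interior of $S$. By continuity, a trap remains a trap under small changes of $(a,b,h)$.

**Lemma 3.1**

Let $V$ be a compact set of unit vectors in $T$ on which $q\ne0$, and let $S$ be a trap for every $v\in V$. If $v\in V$, $s\in S$ and $\epsilon$ is small enough, then the unit step is rejected, $\alpha$ is within $O(\epsilon)$ of the limiting steplength, and $s_+\in S$. In the Newton case, $\mathcal M$ contains all points with $v\in V$, $s\in S$ and $\tau$ sufficiently small.

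**Proof**

By compactness, the inequalities that decide the limiting search hold with a uniform margin. By (2.2) and (2.3) the true search makes the same decisions, and its trials differ by $O(\epsilon)$. Then $s_+=g(s)+O(\epsilon)\in S$.

In the Newton case, apply this to a compact neighbourhood $V'$ of $V$ on which $S$ is still a trap. While $v$ remains in $V'$, $\tau$ decreases geometrically and the total change in $v$ is $O(\tau)$. So $v$ never leaves $V'$. □

**Theorem 3.2**

Consider the Newton case with constant $\mu$. Let the only active constraint be an equality, and suppose that $q$ does not vanish identically on $T$. Then, for all sufficiently large $\mu$, $\mathcal M$ contains an open set with $x^*$ in its closure. If $\mathcal B_\delta$ is the ball of radius $\delta$ about $x^*$, then

$$\liminf_{\mu\to\infty}\ \liminf_{\delta\to0}\ \frac{\operatorname{vol}(\mathcal M\cap\mathcal B_\delta)}{\operatorname{vol}(\mathcal R\cap\mathcal B_\delta)}\ \ge\ \frac{1-(1-\rho)\sigma_1}{2}.\tag{3.1}$$

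For Powell's constants the right hand side is $0.45$.

**Proof**

Let $V$ be the set of unit vectors in $T$ with $|q|\ge\eta$, where $\eta>0$ is small. As $\mu\to\infty$ we have $(a,b,h)/(\mu|q|)\to(1,1,0)$ uniformly on $V$.

For the parameters $(1,1,0)$ and $\sigma_1<s<1/(1-\rho)$, the unit step is rejected without a tie. By Lemma 2.3 the second trial is accepted without a tie, and $t=\max\{\sigma_1,s/(2-s)\}$. Hence $g(s)=s+\sigma_1(s-\sigma_1)$ for $s\le2\beta$, and

$$1-g(s)=\left(\frac{2(1-s)}{2-s}\right)^2\qquad\text{for } s\ge2\beta .$$

It follows that $s<g(s)\le1$ if $\sigma_1<s<1$, and that $0.84\le g(s)\le1$ if $1\le s<1/(1-\rho)$. So $S=[s',s'']$ is a trap whenever $\sigma_1<s'<0.8$ and $1<s''<1/(1-\rho)$. For large $\mu$ it is a trap for every $v\in V$, and Lemma 3.1 gives the open set.

The volume element is a constant multiple of $(1+O(\tau))\tau^n\,d\tau\,dv\,dr$, and $\|x\|=\tau+O(\tau^2)$ on $\mathcal R$. For small $\tau$ and $v\in V$, the values of $r$ belonging to $\mathcal M$ include an interval of length $(s''-s')|q|$. For every $v$, (2.7) confines those belonging to $\mathcal R$ to an interval of length

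$$\frac{2|q|}{1-\rho}\cdot\frac{\mu+|\lambda^*|}{\mu-|\lambda^*|}+O(\tau).$$

Integrate, let $\delta\to0$ and then $\mu\to\infty$. Finally let $\eta\to0$, $s'\to\sigma_1$ and $s''\to1/(1-\rho)$. □

The next result applies to a given value of $\mu$ and to either kind of constraint.

**Theorem 3.3**

Let $m=1$ and let $v\in T$ be a unit vector with $q\neq0$. Suppose that, for $j=1$ or $j=2$, $p_j$ has a root $s>\sigma_j$ with $B_js^2>h$, and that

$$s<\kappa\ \text{ if } j=1,\qquad\qquad B_2s^3<2(h+bs)\ \text{ if } j=2.\tag{3.2}$$

Then all sufficiently short closed intervals centred at $s$ are traps. In the Newton case $\mathcal M$ contains an open set with $x^*$ in its closure. From each point of this set the directions $v^k$ converge, and $\|x^{k+1}\|/\|x^k\|\to1/(1+\bar s)$, where $\bar s$ is the corresponding root for the limiting direction.

**Proof**

We first check that the limiting search at $s$ rejects exactly $j$ trials, without ties.

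If $j=1$ then $D/(2E(1))=s/(1+s)$. This is less than $1/(2(1-\rho))$ because $s<\kappa$, so the unit step is rejected.

If $j=2$ then $p_2(s)=0$ gives $B_2s<2a$, so $s<\beta^2/(1-\beta)\le\beta/2$. By (2.8), $\beta^2D/(2E(\beta))=s/(1+s)<\beta/2$. Since $E(\alpha)/\alpha^2$ is nondecreasing, $D/(2E(1))<\beta/2$ as well. So the first two trials are $1$ and $\beta$, and both are rejected.

In both cases $s>\sigma_j$ shows that the next trial is the interpolated value, which is accepted. Thus $t=t_j$ near $s$, and $g(s)=s$. At a root, $2a-B_js=(h+bs)/s$ and $sp_j'(s)=B_js^2-h$. So (2.9) gives

$$g'(s)=1-\frac{s(B_js^2-h)}{h+bs}<1 .$$

Condition (3.2) gives $g'(s)>-1$; for $j=1$ we use $g'(s)>1-s^2$ and $\kappa^2<2$. Hence $g$ is a contraction near $s$, also for nearby directions, and Lemma 3.1 applies. Along an orbit $v^k$ converges and $s_{k+1}=g(s_k)+o(1)$, where $g$ belongs to the limiting direction. Therefore $s_k\to\bar s$ and $\alpha^k\to\bar s/(1+\bar s)$. □

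For Powell's constants we have $\sigma_1=1/9$, $\sigma_2=1/99$, $\kappa=5/4$ and $B_2=180a+181b$, and

$$p_2(\sigma_2)<0\iff 18a>280b+9801h.\tag{3.3}$$

When (3.3) holds, the larger root of $p_2$ lies in $(1/99,1/90)$ and satisfies $B_2s^2>h$. Since $B_2s<2a$, it also satisfies (3.2) if $a\le8100h$.

For example, minimize $-x_1$ subject to $\|x\|^2-1\le0$, with $\mu=1000$. Here $(a,b,h)=(999.5,\,0.5,\,1)$. On this convex program the method converges linearly, with ratio between $90/91$ and $99/100$, from an open set of strictly feasible points.

Now consider the following family, which contains the example of Powell [15]:

$$\text{minimize } -x_1+K(\|x\|^2-1)\quad\text{subject to } \|x\|^2-1=0,\qquad n\ge2.\tag{3.4}$$

Here $x^*=e_1$, $\lambda^*=\frac12-K$, $W=I$, and $q=h=1$ in every unit tangent direction. For $K=10$ and $\mu=1000$, Theorem 3.3 applies with $j=1$ and gives the ratio $0.49$ approximately.

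The algorithm of [14] avoids large penalty parameters. It starts with $\mu=|\lambda|$ and then sets

$$\mu^k=\max\{|\lambda^k|,\ \tfrac12(\mu^{k-1}+|\lambda^k|)\}.$$

It revises $H$ by the BFGS formula, using the step $\xi=x_+-x$ and the change $\xi'$ in the gradient of $f+\lambda c$. The update is damped if $\xi^T\xi'<0.2\,\xi^TH\xi$.

**Theorem 3.4**

Apply this algorithm, with $\rho=\beta=1/10$, to problem (3.4) with $273\le K\le4050$. There is an open set of starting points, with $x^*$ in its closure, such that for all symmetric $H^0$ sufficiently close to $I$ every unit step is rejected and

$$\frac{90}{91}<\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}<\frac{99}{100}\qquad\text{for all } k.\tag{3.5}$$

**Proof**

Take $\mu^*=|\lambda^*|$. Then $b=0$, $h=1$ and $a=2K-1\in[545,8099]$ in every direction. By (3.3) and Theorem 3.3 there is a short trap $S$, common to all directions, on which the limiting steplength lies strictly between $1/100$ and $1/91$. By Lemma 3.1 and (2.1) there is $\epsilon_0>0$ such that any iteration with $s\in S$ and $\epsilon\le\epsilon_0$ rejects the unit step, satisfies (3.5), and has $s_+\in S$.

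It remains to show by induction that $\epsilon\le\epsilon_0$, for which we use the bounded deterioration argument of [3]. We have $\xi'=(1+2(\lambda-\lambda^*))\xi$, and $\lambda-\lambda^*=O(\tau)$ by (2.1). So no damping occurs. If $\Pi$ is the orthogonal projector onto $\xi^\perp$, the BFGS formula reads

$$H_+^{-1}=\Pi H^{-1}\Pi+\frac{I-\Pi}{1+2(\lambda-\lambda^*)} .$$

Hence $\|H_+^{-1}-I\|\le\|H^{-1}-I\|+O(\tau)$. By (3.5) the sum of the values of $\tau$ so far is $O(\tau_0)$, where $\tau_0$ is the initial value. Also $\mu$ lies between the least and the greatest value of $|\lambda|$ so far, so $\mu-\mu^*=O(\tau_0)$. Therefore $\epsilon=O(\tau_0+\|H^0-I\|)$ on the next iteration, with a constant independent of $k$. This completes the induction if $\tau_0$ and $\|H^0-I\|$ are small. □

## 4. Conditions for Escape

We return to general $m$ and define

$$\omega_1=\frac{3-2\beta}{2\beta(1-\beta)},\qquad \omega_2=\frac{(1+\beta)(1-\beta^2)}{2\beta^3}.$$

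Direct substitution gives

$$p_2(\sigma_2)=\frac{2\beta\sigma_2}{1+\beta}\,(\omega_1b+\omega_2h-a).\tag{4.1}$$

The following conditions exclude the two kinds of fixed point in Theorem 3.3.

(A) $\ a<\omega_1b+\omega_2h$.

(B) Every root $s$ of $p_1$ in $[\sigma_1,\kappa]$ satisfies $bs^2<h$.

**Theorem 4.1**

Consider the Newton case. Suppose that (A) holds for every unit vector $v\in T$ with $q\ne0$. If $m=1$, suppose that (B) also holds for these vectors. Then $\mathcal M$ has measure zero in a neighbourhood of $x^*$.

**Proof**

*Step 1: limits of permanent orbits.* Take any sequence of points of $\mathcal M$ that tends to $x^*$, with $v\to\bar v$. By Lemma 2.2 and a diagonal argument, a subsequence of their orbits converges to a bounded sequence satisfying

$$s_{k+1}=s_k+t_k(s_k-t_k),\qquad t_k\ge1/C .\tag{4.2}$$

Here $t_k$ results from the limiting search for $\bar v$ at $s_k$, with the unit step rejected and ties resolved in some way. The pairs $(s,t)$ that can arise in this way form a closed set.

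We claim that all such pairs with $s<\sigma_1$ have $t>s$. This is clear if $s\le0$. Otherwise let $j$ be as in Lemma 2.3.

- If $j=1$, then $t\ge\sigma_1>s$.
- If $j\ge3$, then $s<\beta^{2j-2}/(1-\beta^{j-1})<\beta^j<t$.
- If $j=2$ and $s<\sigma_2$, then $t\ge\sigma_2>s$.
- If $j=2$ and $s\ge\sigma_2$, note that the minimizer of $p_2$ is at most $a/B_2\le\beta^2/(2-2\beta)<\sigma_2$. So (A) and (4.1) give $p_2(s)\ge p_2(\sigma_2)>0$, and $t>s$ by (2.9).

If some $s_k$ were less than $\sigma_1$, the sequence (4.2) would decrease to a limit at which $t=s$, contradicting the claim. Therefore $s_k\ge\sigma_1$ for all $k$, and by Lemma 2.3 only the unit step is rejected.

Now let $m=1$. The $s_k$ lie in the interval $J$ on which $s\ge\sigma_1$ and $0<t_1(s)\le\kappa$. On $J$,

$$t-s=\chi(s):=\max\{\sigma_1-s,\ t_1(s)-s\}.$$

A zero of $t_1(s)-s$ in $J$ is a root of $p_1$ in $[\sigma_1,\kappa]$, and at such a root $sp_1'(s)=bs^2-h<0$ by (B). Thus $\chi$ is strictly decreasing near each of its zeros. It therefore has at most one zero $s^*$, and (4.2) moves all other points monotonically away from it. If there is no zero, (4.2) is again monotone. A bounded monotone orbit must converge to a zero of $\chi$, so $s^*$ exists and $s_k=t_k=s^*$ for all $k$.

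*Step 2: comparison of two orbits.* We show that, near $x^*$, a point of $\mathcal M$ is determined by $(\tau,v)$ if $m=1$, and by $(\tau,v,s)$ if $m\ge2$. Since $\mathcal M$ is a Borel set, the result then follows from Fubini's theorem. We use an invariant cone, as in the theory of stable manifolds [9].

Suppose on the contrary that there is a sequence of pairs $x\ne x'$ in $\mathcal M$ that tend to $x^*$ and share these coordinates. We may assume $v\to\bar v$. Below, $o(1)$ refers to this sequence and is uniform in the iteration number. All iterates of these points belong to $\mathcal M$. Step 1 therefore shows that, far enough along the sequence, they all satisfy

$$v=\bar v+o(1),\qquad s\ge\sigma_1-o(1),\qquad \alpha=\max\{\beta,\ D/(2E(1))\},\tag{4.3}$$

and that $s,t=s^*+o(1)$ if $m=1$.

Let $\delta$ denote the difference between unprimed and primed quantities on the same iteration, and put

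$$w=C_0|\delta\tau|+\|\delta v\|,\qquad z=\|\delta y\|,\qquad e=\tau|\delta s|,$$

where $C_0\ge1$ is a large constant. By (2.5) and (4.3), $\alpha$ is a Lipschitz function of $(\tau,v,r)$. So each remainder in Lemma 2.1 and (2.6) satisfies

$$\delta(\tau F)=F'\,\delta\tau+O(e+\tau w+\tau z),$$

where $F'$ is the value of $F$ on the primed orbit.

We next show that

$$\delta\phi(r)=b\,\delta s+O(w+z+e).$$

Up to an error $O(w+z)$, the left hand side is the sum of the terms $\phi_i(y_i-sq_i)-\phi_i(y_i-s'q_i)$. If $|y_i|\le\min(s,s')|q_i|$, such a term equals $\phi_i(-q_i)\,\delta s$. Otherwise $q_i=O(\tau)$ by Lemma 2.2, and both expressions are $O(e)$. This proves the estimate.

Now (2.5) and (4.3) give

$$\delta\alpha=\ell\,\delta s+O(w+z+e)\qquad\text{for some }\ 0\le\ell\le b/(2a+h).$$

We substitute this in the identity

$$\delta\{(1+t)s-t^2\}=(1+t)(1+t')\{(1-\alpha)\,\delta s+(s-t-t')\,\delta\alpha\}$$

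and obtain from (2.6)

$$\delta s_+=(1+t)(1+t')\,Q\,\delta s+O(w+z+e),\qquad Q=1-\alpha+\ell(s-t-t').\tag{4.4}$$

In (2.4) the coefficient of $\delta\tau$ in $\delta\tau_+$ is at most $1-\beta/2$. For large $C_0$ this contraction absorbs the term $F'\delta\tau$ in $\delta v_+$. Also $\delta y_+=(1+t')\delta y+y\,\delta t+\delta(\tau F)$, where $y=O(\tau)$. Hence

$$w_+\le w+O(e+\tau w+\tau z),\qquad z_+\ge(1+t')z-O(w+e+\tau z).\tag{4.5}$$

In the remaining steps $\eta>0$ is a small constant, and the pair is so close to $x^*$ that $\tau\le\eta^3$ throughout.

*Step 3: one constraint.* Here $z=0$, and the coefficient of $\delta s$ in (4.4) is

$$1+s^*\{1-\ell(1+s^*)^2\}+o(1).$$

If $p_1(s^*)\ne0$, then $\alpha=\alpha'=\beta$ and we may take $\ell=0$. If $p_1(s^*)=0$, then (B) gives

$$2a+h=(1+s^*)(b+h/s^*)>b(1+s^*)^2$$

at $\bar v$. In either case the coefficient exceeds a constant $\Lambda>1$.

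If $w\le\eta|\delta s|$, then $|\delta s_+|\ge(\Lambda-O(\eta))|\delta s|$ and $w_+\le(\eta+O(\eta^2))|\delta s|\le\eta|\delta s_+|$. Initially $w=0$ and $\delta s\ne0$. So $|\delta s|$ grows without bound, which contradicts Lemma 2.2.

*Step 4: several constraints.* Choose $\zeta>0$ less than the value of $h/(2a+h)$ at $\bar v$. By (4.3), $\alpha\ge(h+bs)/(2a+h)-o(1)$, so $\ell s\le\alpha-\zeta$. Since $s_+=(1+t)(s-\alpha t)+O(\tau)$ is at least $\sigma_1-o(1)$, we also have $t\le s/\alpha$. Both inequalities hold for the primed orbit too. It follows that

$$Q\le1-\alpha+\ell s\le1-\zeta,\qquad \ell(t-s)\le\frac{\ell s}{\alpha}(1-\alpha)\le1-\alpha,\qquad \ell t'\le\frac{\ell s'}{\alpha'}\le1-\zeta .$$

Thus $|Q|\le1-\zeta$. Because $\tau_+=\tau/(1+t)+O(\tau^2)$, equation (4.4) gives

$$e_+\le(1-\zeta)(1+t')e+O(\tau)(w+z+e).\tag{4.6}$$

Suppose that $w\le\eta z$ and $e\le\eta^2z$. By (4.5) and (4.6),

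$$z_+\ge(1+t'-O(\eta))z,\qquad w_+\le(1+O(\eta))\,\eta z,\qquad e_+\le\{(1-\zeta)(1+t')+O(\eta)\}\,\eta^2z .$$

As $t'\ge\beta$, it follows for small $\eta$ that $w_+\le\eta z_+$, $e_+\le\eta^2z_+$ and $z_+\ge(1+\beta/2)z$. Initially $w=e=0$ and $z>0$. So $z$ grows without bound, which again contradicts Lemma 2.2. □

**Corollary 4.2**

In the Newton case, if the active constraints are $m\ge2$ equalities and all the $\mu_i^*$ are sufficiently large, then $\mathcal M$ has measure zero near $x^*$.

**Proof**

We have $a/b\le\max_i(\mu_i^*+|\lambda_i^*|)/(\mu_i^*-|\lambda_i^*|)$ and $\omega_1>1$, so (A) holds. □

**Corollary 4.3**

Let the conditions of Theorem 4.1 hold, and suppose that some linear combination of the active constraint Hessians at $x^*$ is positive definite. Then, from almost every starting point near $x^*$, only finitely many unit steps are rejected and the convergence is Q-quadratic.

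**Proof**

From a starting point outside $\mathcal M$ some unit step is accepted. After it, the definiteness assumption and (2.1) give $\|c(x_+)\|\ge k_1\|x\|^2\ge k_2\|x_+\|$ for positive constants $k_1,k_2$. By Lemma 2.2, $x_+\notin\mathcal R$. The argument can be repeated on every later iteration. □

## 5. The Choice of Penalty Parameters

In this section $\rho=\beta=1/10$, so that $\omega_1=140/9$ and $\omega_2=1089/2$. We consider the Newton case with $\mu_i^*=\theta|\lambda_i^*|$ and $\theta>1$, at regular solutions whose active multipliers are non-zero. The rule $\mu_i=\theta|\lambda_i|$ achieves this without knowledge of $\lambda^*$.

We call $\theta$ *safe* for a class of problems if $\mathcal M$ has measure zero near every such solution of every problem in the class. We call it *unsafe* if, for some problem in the class, $\mathcal M$ contains an open set with $x^*$ in its closure.

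**Theorem 5.1**

i) For equality constrained problems, $\theta$ is safe if $\frac{149}{131}\le\theta\le\frac72$, and is unsafe otherwise.

ii) For inequality constrained problems, $\theta$ is safe if $\frac{149}{140}\le\theta\le\frac{14}9$ or $\frac{14}5\le\theta\le\frac{149}9$, and is unsafe otherwise.

iii) For the class of all problems NLP, $\theta$ is safe if $\frac{149}{131}\le\theta\le\frac{14}9$, and is unsafe otherwise.

iv) For inequality constrained problems with convex $f$ and $c_i$, $\theta$ is safe if $\theta<\frac{9950}9$, and is unsafe if $\theta>\frac{9950}9$.

**Proof**

Let $\psi_i\in(0,1]$ be the ratio of the smaller to the larger of $\phi_i(1)$ and $\phi_i(-1)$. Thus $\psi_i=(\theta-1)/(\theta+1)$ for an equality, and $\psi_i=\min\{\theta-1,1/(\theta-1)\}$ for an inequality. The ranges in i)–iii) are exactly those in which

$$9/140\le\psi_i\le5/9\tag{5.1}$$

for each kind of constraint that is allowed.

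Suppose that (5.1) holds. Then $a\le\frac{140}9b$, which gives (A). If (B) fails, there is $s\in[\frac19,\frac54]$ with $2a=b(1+s)+h/s$ and $0<h\le bs^2$. This implies $\frac59<a/b\le\frac74$. But when $m=1$ the ratio $a/b$ is either $\psi_1\le\frac59$ or $1/\psi_1\ge\frac95$. So Theorem 4.1 applies.

For a convex program all the $q_i$ are nonnegative, so $b=\sum\lambda_i^*q_i$, $a=(\theta-1)b$ and $h\ge2b$. Condition (B) holds because $\kappa^2<2$. Condition (A) holds if $\theta<1+\omega_1+2\omega_2=9950/9$.

For the converse statements take $n\ge2$ and a single constraint of either kind, with

$$c(x)=\pm(\|x\|^2-1),\qquad f(x)=\tfrac12h\|x-e_1\|^2-c(x),\qquad h>0.\tag{5.2}$$

Then $e_1$ is a regular solution with $\lambda^*=1$ and $W=hI$. The sign can be chosen to make $a/b$ equal to either $\psi_1$ or $1/\psi_1$.

If $\psi_1>5/9$, take $a/b=\psi_1$. Choose $s>1/9$ slightly less than $2\psi_1-1$, and set $h=bs(2\psi_1-1-s)$. Then $p_1(s)=0$, $h<bs^2$ and $s<1$, so Theorem 3.3 applies with $j=1$.

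Now suppose that the sign can be chosen so that $a>\omega_1b$, as it can if $\psi_1<9/140$. Let $h_0=(a-\omega_1b)/\omega_2$. For $h=h_0$, equation (4.1) shows that $s=\sigma_2$ is a root of $p_2$. It lies to the right of the minimizer of $p_2$, so $B_2s^2>h$. Also $B_2s=(180a+181b)/99<1.94a$, whence

$$\frac{B_2s^3}{h+bs}=\frac{B_2s^2}{2a-B_2s}<\frac{1.94}{99\times0.06}<2 .$$

For $h$ slightly less than $h_0$ the root exceeds $\sigma_2$ and these inequalities persist. So Theorem 3.3 applies with $j=2$.

Finally, with the plus sign and an inequality constraint, (5.2) has $a=\theta-1$ and $b=1$, and it is convex if $h\ge2$. Since $h_0>2$ when $\theta>9950/9$, this completes iv). □

## 6. Concluding Remarks

Coope suggested that the convexity of many test problems helps to explain why the Maratos effect is seldom seen. Our results support this and add a second reason. For convex programs and Powell's line search, permanence on a set of positive measure needs $\theta$ to exceed one thousand. For any program with $m\ge2$, Lemma 2.2 shows that it needs the vector $c(x)$ to be almost parallel to $q(v)$. Problems with a single curved equality constraint have neither protection. For them both large penalty parameters and Powell's choice $\mu\approx|\lambda|$ can give linear convergence on an open set, while $\mu=\frac54|\lambda|$ confines permanence to a null set in the Newton case if $\lambda^*\ne0$.

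The analysis has several limits. It is local and assumes exact arithmetic. A rule that lets $\mu$ decrease needs a separate safeguard for global convergence, as Chamberlain's examples of cycling show [4]. Without the definiteness assumption of Corollary 4.3, we have proved that a unit step is eventually accepted from almost every nearby starting point, but not that rejections never recur. Theorem 4.1 is proved only in the Newton case, and we do not know whether $\mathcal M$ can have positive measure when $m\ge2$ and condition (A) fails.
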